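# Near-Minimal Reduced-Order Models for Full-Order Safety of Contracting Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Certified reduced-order model predictive control (MPC) turns an error bound for a given reduced-order model (ROM) into a safety guarantee. It leaves open whether a small ROM with a small error exists. We determine the worst-case order, up to logarithms, for systems $\dot x=f(x)+Bu$, $\|u\|\le1$, that contract at rate $\lambda$ in a constant Euclidean metric. Every such system has a nonlinear ROM with $O(\varepsilon^{-2}\log^8(1/\varepsilon))$ states that, starting from rest, reproduces the full state within $\varepsilon\|B\|_F/\lambda$ for all inputs and all times. The order does not depend on the dimension, stiffness, or smoothness of the system. The exponent $2$ is optimal, even for monitoring one ball constraint of a linear system from its input. Linear subspaces and polynomial manifolds of fixed degree can require $\exp(\Omega(\varepsilon^{-2}))$ states. The ROM yields a safe MPC that admits every full-order plan with an extra margin of $2\varepsilon\|B\|_F/\lambda$. These results bound the number of states, not the cost of constructing or evaluating the ROM.

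## I. Introduction

A controller that plans with a reduced-order model (ROM) must keep a margin from the constraints to absorb the reduction error. Certified margins are available for linear systems [1] and for invariant manifolds [2]. The CoRE-MPC scheme of Pabon, Köhler, Kasichainula, and Pavone [3] covers general nonlinear ROMs, using one-sided Lipschitz bounds and residuals. Asadi and Sharma [4] raise the order online until a certificate becomes feasible, if necessary up to the full dimension.

These guarantees take the ROM as given. They do not say how many states a prescribed margin requires, or whether that number stays bounded as a finite-element mesh is refined. Refinement increases both the dimension and the Lipschitz constant, while a one-sided Lipschitz constant can stay fixed. Tight certified bounds at this scale are listed as an open issue in [3].

For linear systems, Hankel singular values describe how far the order can be reduced [5]. For nonlinear systems, incremental balanced truncation [6] bounds the error by system-dependent quantities whose decay is not guaranteed. Fading-memory theory [7] gives finite-dimensional approximations of one system at a time. Width estimates for reachable sets [8] and nonlinear widths [9] (see also [10]) concern static compression. A ROM must also update its compressed state continuously, without letting the compression errors accumulate. We know of no earlier result that determines the necessary order for contracting systems without a Lipschitz bound.

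*Contribution:* We consider systems with additive bounded inputs that contract in a constant Euclidean metric.

- **Order bound:** Relative accuracy $\varepsilon$ is attained with $O(\varepsilon^{-2}\log^8(1/\varepsilon))$ states and a universal constant (Thm. 6a). If the error must also be certified by a scalar comparison equation driven by the residual, the Lipschitz constant enters only through logarithms (Thm. 6b).
- **Safe control:** The resulting MPC is recursively feasible and safe, and loses $O(\varepsilon)$ in margin and horizon cost against its full-order counterpart (Thm. 8). With a continuously measured output, contraction transverse to that output suffices for state estimation (Cor. 9).
- **Lower bounds:** In the worst case, an input-driven safety monitor with margin $\varepsilon$ needs $\Omega(\varepsilon^{-2})$ states (Thm. 10). Linear liftings and polynomial liftings of fixed degree can need exponentially many (Thm. 11).

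*Outline:* Section II fixes the system class. Section III builds the ROM, Section IV applies it to control, and Section V proves the lower bounds.

*Notation:* We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_2$ for the Euclidean, Frobenius, and $L^2$ norms, and $\partial$ for the Jacobian. The letters $C,c$ denote universal positive constants that may change between occurrences. The Gaussian width of $A\subset\mathbb R^N$ is $w(A):=\mathbb E\sup_{x\in A}\langle g,x\rangle$, where $g$ is standard Gaussian. The set $\mathcal S_\rho$ consists of the centers of the closed balls of radius $\rho$ contained in $\mathcal S$.

## II. Problem Formulation

The full-order model (FOM) is
$$\dot x=f(x)+Bu+d,\qquad x\in\mathbb R^N,\quad u\in\mathbb R^m, \tag{1}$$
with $B\neq0$ and measurable signals satisfying $\|u(t)\|\le1$ and $\|d(t)\|\le\bar d$. The state must remain in a closed set $\mathcal S$.

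**Assumption 1 (Contraction).** The map $f$ is locally Lipschitz, $f(0)=0$, and for some $\lambda>0$ and all $x,x'$,
$$\langle f(x)-f(x'),x-x'\rangle\le-\lambda\|x-x'\|^2. \tag{2}$$

A constant weighted norm reduces to this case by a change of coordinates, with errors then measured in that norm. Let $x_u$ be the solution with $x(0)=0$ and $d=0$. It satisfies $\|x_u(t)\|\le X:=\|B\|_F/\lambda$.

A ROM of order $r$ is a system
$$\dot z=R(z,u),\qquad z(0)=z_0\in\mathbb R^r,\qquad \hat x=\Phi(z), \tag{3}$$
with locally Lipschitz $R$, a smooth lifting $\Phi$, and solutions defined for all $t\ge0$. It has *accuracy* $\varepsilon$ if
$$\|x_u(t)-\Phi(z(t))\|\le\varepsilon X\quad\text{for all }t\ge0\text{ and all inputs }u. \tag{4}$$
We ask for the least order that gives accuracy $\varepsilon$ for every system satisfying Assumption 1.

## III. Reduced-Order Models of Near-Minimal Order

We first show that reachable sets have small Gaussian width and admit well-behaved approximate projections. These let us compress the state step by step, at a cost logarithmic in the step length. We then show that a step length polynomial in $\varepsilon$ suffices however stiff $f$ is.

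In the proofs of this section, $d=0$ and we rescale so that $\lambda=\|B\|_F=1$. Any two solutions satisfy
$$\|x(t)-x'(t)\|\le e^{-t}\|x(0)-x'(0)\|+\int_0^te^{s-t}\|u(s)-u'(s)\|\,ds. \tag{5}$$
Fix an integer $J\ge1$ and set $n=2^J$, $h=1/n$, $t_k=kh$, and $I_k=[t_{k-1},t_k)$. We enlarge the input class and call $v$ *admissible* if $\int_{I_k}\|v\|^2\le h$ for every $k$. Let $S(x,v)$ be the solution map over one step and $\varphi_t$ the unforced flow. Since $2e^{-h}+h\le2$, admissible steps preserve the ball $\mathbb B:=\{\|x\|\le2\}$.

We use three known facts.

- **(F1)** *Sudakov–Fernique* [11]. If two finite families satisfy $\|x_i'-x_j'\|\le\|x_i-x_j\|$, then $\mathbb E\max_i(\langle g,x_i'\rangle+a_i)\le\mathbb E\max_i(\langle g,x_i\rangle+a_i)$ for all real $a_i$.
- **(F2)** *Sudakov minoration* [12]. A bounded set $A$ is covered by at most $\exp(Cw(A)^2/\rho^2)$ balls of radius $\rho$ centered in $A$.
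- **(F3)** *Johnson–Lindenstrauss with Kirszbraun extension*, combined as in [9]. Let $\mathcal N\subset\mathbb B$ have at most $e^\Gamma$ points, $\Gamma\ge1$. For $s=\lceil C\Gamma\rceil$, there are a $1$-Lipschitz map $\mathrm{Enc}:\mathbb R^N\to\mathbb R^s$ and a $2$-Lipschitz map $\mathrm{Dec}:\mathbb R^s\to\mathbb B$ with $\mathrm{Dec}\circ\mathrm{Enc}=\mathrm{id}$ on $\mathcal N$.

### A. Width of Reachable Sets

Let $\mathcal R_\tau(A)$ be the set reached from $A$ with admissible inputs in time $\tau$, a multiple of $h$.

**Lemma 2.** For every nonempty bounded $A$, $w(\mathcal R_\tau(A))\le e^{-\tau}w(A)+\tau$.

*Proof.* It suffices to treat finitely many initial states and inputs. Divide $[0,\tau]$ into equal intervals of length $\Delta$, and let $V$ be the finite set of means of these inputs over the intervals. For the scheme $x_{i+1}=\varphi_\Delta(x_i+\Delta Bv_i)$, put
$$W_i:=\mathbb E\max\Big[e^{i\Delta-\tau}\langle g,x_i\rangle-\frac\Delta2\sum_{l<i}\|v_l\|^2\Big],$$
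where the maximum is over the initial states and all $v_l\in V$. The map $e^\Delta\varphi_\Delta$ is nonexpansive, so (F1) gives
$$W_{i+1}\le W_i+\Delta\,\mathbb E\sup_v\Big[e^{i\Delta-\tau}\langle B^\top g,v\rangle-\tfrac12\|v\|^2\Big]\le W_i+\frac\Delta2 .$$
Hence $W_{\tau/\Delta}\le e^{-\tau}w(A)+\tau/2$. For the means of one admissible input, the penalty is at most $\tau/2$ by Jensen's inequality. The iterates are bounded and $f$ is locally Lipschitz, so the scheme converges to the exact solutions as $\Delta\to0$. ∎

The sets $\mathcal R_i(\{0\})$, $i\in\mathbb N$, increase with $i$. The closure $K_\infty\subset\mathbb B$ of their union therefore satisfies $w(K_\infty)\le(1-e^{-1})^{-1}\le2$.

### B. Soft Projections

For $D\ge1$, let $\mathcal T_D$ be the class of $C^1$ maps $T:\mathbb R^N\to\mathbb B$ whose Jacobian is everywhere symmetric, with spectrum in $[0,1]$ and trace at most $D$. The trace plays the role of a rank. Unlike a rank bound, a trace bound is preserved by averaging, so $\mathcal T_D$ is convex. Part (b) below uses the Gaussian smoothing familiar from online learning [13].

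**Lemma 3.** (a) For $T\in\mathcal T_D$, the iterated image $T^p(\mathbb B)$ is covered by at most $e^{CDp}$ balls of radius $2^{1-p}$ centered in $\mathbb B$.

(b) If $K\subset\mathbb B$ is nonempty and compact, and $w(K)\le\tau$ with $\tau>0$, then some $T\in\mathcal T_D$ satisfies
$$\|Tx-y\|^2\le\|x-y\|^2+2\tau^2/D\qquad(x\in\mathbb R^N,\ y\in K). \tag{6}$$

*Proof.* (a) Integrating the Jacobian along a segment gives $\|Tx-Tx'\|^2\le\langle Tx-Tx',x-x'\rangle$. Let $\|v\|\le\rho$, $s>0$, and $\Delta=T(x+sg)-T(x+v)$. Then $-s\langle\Delta,g\rangle\le\rho\|\Delta\|-\|\Delta\|^2\le\rho^2/4$, so
$$\langle g,T(x+v)\rangle\le\langle g,T(x+sg)\rangle+\rho^2/(4s).$$
Gaussian integration by parts gives $\mathbb E\langle g,T(x+sg)\rangle\le sD$. Taking $s=\rho/(2\sqrt D)$ shows that the image of any ball of radius $\rho$ has width at most $\rho\sqrt D$. By (F2), it is covered by $e^{CD}$ balls of radius $\rho/2$. Iterating from $\mathbb B$ proves (a).

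(b) The function $\phi(\theta):=\mathbb E\max_{y\in K}\langle\theta+g,y\rangle$ is smooth and convex. Let $y^*$ be the almost surely unique maximizer. Then
$$\nabla\phi(\theta)=\mathbb Ey^*\in\mathbb B,\qquad \operatorname{tr}\nabla^2\phi(\theta)=\mathbb E\langle g,y^*\rangle\le\tau .$$
Set $t=\tau/D$. The map $\theta\mapsto x=\nabla\phi(\theta)+t\theta$ is a diffeomorphism of $\mathbb R^N$, and we define $Tx:=\nabla\phi(\theta)$. The Jacobian of $T$ is $H(H+tI)^{-1}$ with $H=\nabla^2\phi(\theta)$, so $T\in\mathcal T_D$. For $y\in K$,
$$\langle\theta,y\rangle\le\phi(\theta)=\langle\theta,Tx\rangle+\mathbb E\langle g,y^*\rangle\le\langle\theta,Tx\rangle+\tau .$$
Thus $\|x-y\|^2=\|Tx-y+t\theta\|^2\ge\|Tx-y\|^2-2t\tau$. ∎

### C. Compressing the State

Compressing the state afresh at every step would add $n$ errors per unit time. We instead compress it relative to earlier stored states, on the binary schedule of Bentley and Saxe [14]. The *level* $j(k)$ is the largest $j\le J$ such that $2^j$ divides $k$. The *parent* of $k$ is $k^-:=k-2^{j(k)}$.

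**Lemma 4.** Let $h\le\varepsilon\le1/2$. There are $s\le C\varepsilon^{-2}J^7$, a tolerance $\zeta>0$, and Lipschitz maps
$$\mathrm{Dec}_k:\mathbb R^s\to\mathbb B,\qquad G_k:\mathbb B\times\mathbb B\to\mathbb R^s,$$
$n$-periodic in $k$, with the following properties. The map $G_k$ ignores its first argument when $j(k)=J$, and $\mathrm{Dec}_0(q_0)=0$ for some $q_0$. Let $v$ be admissible, with restrictions $v_k$ to $I_k$. Write $\hat x_k=\mathrm{Dec}_k(q_k)$ and suppose that
$$\big\|q_k-G_k\big(\hat x_{k^-},S(\hat x_{k-1},v_k)\big)\big\|\le\zeta\qquad(k\ge1). \tag{7}$$
Then $\|\hat x_k-x_v(t_k)\|\le C\varepsilon$ for all $k$. The jumps $\Delta_k:=\|\hat x_k-S(\hat x_{k-1},v_k)\|$ sum to at most $CJ\varepsilon$ over any $n$ consecutive steps.

*Proof.* *Parameters:* For a universal integer $C_1$, set
$$\eta=\varepsilon/J,\qquad p=C_1J^2,\qquad D=2p/\eta^2,\qquad \zeta=2^{1-p},$$
$$\Gamma=C(J+1)Dp,\qquad \beta=\frac{p\Gamma}{\eta h},\qquad \Lambda=4\beta p,\qquad \delta=(4\Lambda)^{J+1}\zeta .$$
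Since $1/\eta\le J2^J$, we have $\log(4\Lambda)\le C(J+\log C_1)$. We can therefore fix $C_1$ so large that $p\delta\le\eta h$. Then $\Gamma\le C\varepsilon^{-2}J^7$.

*Construction:* We define maps $T_{k,a}\in\mathcal T_D$, $a\in\mathbb B$, and finite sets $\mathcal N_k\subset\mathbb B$. The choices are periodic in $k$ and made in order of decreasing level.

At level $J$, let $T_{k,a}$ be the map of Lemma 3(b) for $K_\infty$ and $\tau=2$, independent of $a$. Let $\mathcal N_k$ consist of the origin and the centers given by Lemma 3(a).

At level $j<J$, the parent has a higher level. For each $\xi\in\mathcal N_{k^-}$, let $U_\xi$ be the map of Lemma 3(b) for the closure of $\mathcal R_\tau(\{\xi\})$, where $\tau=2^jh$. This set has width at most $\tau$ by Lemma 2. Put
$$T_{k,a}:=\sum_{\xi\in\mathcal N_{k^-}}\pi_\xi(a)U_\xi,\qquad \pi_\xi(a):=\frac{e^{-\beta\|a-\xi\|}}{\sum_{\xi'}e^{-\beta\|a-\xi'\|}} .$$
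By convexity, $T_{k,a}\in\mathcal T_D$. Let $\mathcal N_k$ collect the centers given by Lemma 3(a) for all maps $T_{k,a}$ with $a\in\mathcal N_{k^-}$.

At most $J$ parent links lead from any index to level $J$, so $|\mathcal N_k|\le e^\Gamma$. Take $\mathrm{Enc}_k,\mathrm{Dec}_k$ from (F3), and set
$$G_k(a,x):=\mathrm{Enc}_k(T_{k,a}^px),\qquad q_0:=\mathrm{Enc}_0(0).$$
The weights $\pi(a)$ are $2\beta$-Lipschitz into $\ell^1$. Hence $T^p_{k,a}x$ is $\Lambda$-Lipschitz in $a$ and $1$-Lipschitz in $x$.

*Encoding error:* Write $a=\hat x_{k^-}$, $\tilde x_k=T^p_{k,a}S(\hat x_{k-1},v_k)$, and $\delta_k=\operatorname{dist}(\hat x_k,\mathcal N_k)$. Comparing $a$ with its nearest point in $\mathcal N_{k^-}$ gives $\operatorname{dist}(\tilde x_k,\mathcal N_k)\le\Lambda\delta_{k^-}+\zeta$. By (F3) and (7),
$$\delta_k\le2\Lambda\delta_{k^-}+4\zeta,\qquad \|\hat x_k-\tilde x_k\|\le3\Lambda\delta_{k^-}+5\zeta .$$
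The terms in $\delta_{k^-}$ are absent at level $J$. Induction along the parent links gives $\delta_k\le\delta$ and $\|\hat x_k-\tilde x_k\|\le2\delta$.

*Projection error:* Let $j=j(k)<J$ and $\tau=2^jh$. Let $y$ be the state reached from $a$ under $v$ on $[t_{k^-},t_k]$. The state reached from $\xi$ under the same input is within $\|a-\xi\|$ of $y$. So (6) gives, for all $x$,
$$\|U_\xi x-y\|\le\big(\|x-y\|^2+2\tau^2/D\big)^{1/2}+2\|a-\xi\| .$$
The entropy of $\pi(a)$ is at most $\Gamma$, whence $\sum_\xi\pi_\xi(a)\|a-\xi\|\le\delta+\Gamma/\beta$. Averaging over $\xi$ and iterating $p$ times yields
$$\|T^p_{k,a}x-y\|\le\big(\|x-y\|^2+\eta^2\tau^2\big)^{1/2}+2p(\delta+\Gamma/\beta). \tag{8}$$

Let $e_j$ be the supremum of $\|\hat x_k-y\|$ over indices of level $j$, and let $s_j=\sum_{i<j}e_i$. The parent links from $k-1$ to $k^-$ start at levels $0,\dots,j-1$. By (5), $\|S(\hat x_{k-1},v_k)-y\|\le s_j$. Adding the encoding error to (8) gives $e_j\le s_j+7\eta2^jh$. Thus $s_{j+1}\le2s_j+7\eta2^jh$, and
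$$s_j\le7j\eta2^{j-1}h\le4\varepsilon2^jh,\qquad e_j\le7\varepsilon2^jh .$$

*Global error:* At level $J$ we have $x_v(t_k)\in K_\infty$, so (5) and (6) give
$$\|\hat x_k-x_v(t_k)\|\le e^{-1}\|\hat x_{k-n}-x_v(t_{k-n})\|+s_J+2\eta+2\delta .$$
These errors are therefore at most $C\varepsilon$. At any other index, the error exceeds that at the preceding index of level $J$ by at most $s_J$.

Finally, level $j<J$ occurs $2^{J-j-1}$ times per period, each time with $\Delta_k\le s_j+e_j$. Level $J$ occurs once, with $\Delta_k\le C\varepsilon$. Each level thus contributes at most $C\varepsilon$ to the sum of the jumps. ∎

### D. Compressing the Input

A stiff system can resonate at arbitrarily high frequencies, so the input cannot be replaced by its step averages. We show that only $O(\varepsilon^{-2})$ frequency bands matter. This is a nonlinear counterpart of Bode's resistance integral for passive networks [15]. The comparison of time-shifted trajectories comes from nonlinear ergodic theory [16].

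**Lemma 5.** Let $\varepsilon\le1/2$ and $h\le\varepsilon^{28}$. There is a space $\mathcal V\subset L^2([0,h];\mathbb R^m)$ of smooth functions, with $\dim\mathcal V\le8\varepsilon^{-2}$, such that
$$\|x_u(t_k)-x_{\Pi u}(t_k)\|\le C\varepsilon$$
for all admissible $u$ and all $k$. Here $\Pi$ projects orthogonally onto $\mathcal V$ on each step.

*Proof.* Set $M=\varepsilon^{-4}$ and $\Omega=C_2\varepsilon^{-24}$, with $C_2$ a large universal constant. For $l\ge0$, let $E_l$ be the orthogonal projection of $L^2(\mathbb R)$ onto the frequencies $l\Omega\le|\omega|<(l+1)\Omega$. It acts componentwise on vector functions.

Let $\mathcal X$ be the set of solutions on $(-\infty,0]$ with admissible inputs that rest at the origin before some grid time. They are bounded by $3$. Let $\mathcal D$ be the set of functions
$$\xi(t)=e^{t/2}\big(x(t)-x'(t)\big)1_{t\le0},\qquad x,x'\in\mathcal X .$$
For scalar $a\in L^2(\mathbb R)$, put $A_\xi a:=\int\xi(t)a(t)\,dt\in\mathbb R^N$.

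*Distant bands are nearly orthogonal:* We claim that for $\xi,\xi'\in\mathcal D$,
$$\sum_{|l-l'|\ge2}\big|\langle A_\xi E_la,\,A_{\xi'}E_{l'}a'\rangle\big|\le C\Omega^{-1/2}\|a\|_2\|a'\|_2 . \tag{9}$$
Fix $x,x'\in\mathcal X$, with inputs $u,u'$, and a lag $\tau$. The function $t\mapsto\|x(t+\tau)-x'(t)\|^2$ is bounded. By (2), its derivative is at most $12(\|u(t+\tau)\|+\|u'(t)\|)$. Its variation on each unit interval is therefore at most $C$. Since $0\in\mathcal X$, polarization gives the same bound for $\langle x(t+\tau),x'(t)\rangle$.

Let $G(t,t')=\langle\xi(t),\xi'(t')\rangle$. The function $t\mapsto G(t+\tau,t)$ then has sup norm and total variation at most $Ce^{-|\tau|/2}$. Integrating in $t$ and $\tau$ gives
$$\|G(\cdot+s,\cdot+s)-G\|_2^2\le C|s| .$$
If $|\omega+\omega'|\ge\Omega$, the mean of $|e^{is(\omega+\omega')}-1|^2$ over $s\in[0,2/\Omega]$ is at least $1$. By Plancherel's theorem, the part of $G$ with frequencies in this region has norm at most $C\Omega^{-1/2}$. The terms in (9) are inner products of $G$ with the mutually orthogonal functions $E_la\otimes E_{l'}a'$, whose frequencies lie in this region. Cauchy–Schwarz proves (9).

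*Few bands are resonant:* Let $\mathcal C_l$ be the closed convex hull of $\{A_\xi E_la:\xi\in\mathcal D,\ \|a\|_2\le M\}$. For each column $b_i$ of $B$, let $v_{l,i}$ be its nearest point in $\|b_i\|\mathcal C_l$. Let $V_l$ be the matrix with columns $v_{l,i}$. For $y\in\|b_i\|\mathcal C_l$,
$$\langle b_i-v_{l,i},y\rangle\le\langle b_i-v_{l,i},v_{l,i}\rangle\le\|b_i\|^2/4 .$$
Taking $y=0$ gives the first inequality below. Taking $y=\|b_i\|A_\xi E_la$, maximizing over $a$, and summing squares over $i$ gives the second:
$$\|v_{l,i}\|^2\le\langle b_i,v_{l,i}\rangle,\qquad \|(B-V_l)^\top E_l\xi\|_2\le\frac1{4M}. \tag{10}$$

Let $\mathcal L$ be a set of at most $3\varepsilon^{-2}$ indices of equal parity, and put $\sigma_i=\sum_{l\in\mathcal L}\|v_{l,i}\|^2$. By (9) and (10),
$$\sigma_i^2\le\|b_i\|^2\Big\|\sum_{l\in\mathcal L}v_{l,i}\Big\|^2\le\|b_i\|^2\big(\sigma_i+C|\mathcal L|^2M^2\Omega^{-1/2}\|b_i\|^2\big).$$
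Choose $C_2$ so that $C|\mathcal L|^2M^2\Omega^{-1/2}\le2$. Then $\sigma_i\le2\|b_i\|^2$, and hence
$$\sum_{l\in\mathcal L}\|V_l\|_F^2\le2 . \tag{11}$$

Fix an orthonormal eigenbasis of each $V_l^\top V_l$. Call $(l,\nu)$ *resonant* if the basis vector $\nu$ has eigenvalue greater than $\varepsilon^2$. Any $\lfloor2\varepsilon^{-2}\rfloor+1$ resonant pairs of one parity would contradict (11), so there are at most $4\varepsilon^{-2}$ in all. Let $\mathcal V$ be spanned by the functions $\nu\cos(l\Omega t)$ and $\nu\sin(l\Omega t)$ for these pairs. This span is invariant under time shifts.

*The nonresonant response is small:* Let $Q_l$ project onto the nonresonant eigenvectors. For $\xi\in\mathcal D$, put $a_l=Q_lB^\top E_l\xi$. By (10), $\|a_l\|_2\le\varepsilon\|E_l\xi\|_2+1/(4M)$. So each $l$ satisfies $\|a_l\|_2\le2\varepsilon\|E_l\xi\|_2$, or else $\|a_l\|_2\le1/(2M)$.

Let $a=(a^1,\dots,a^m)$ be the sum of the $a_l$ of the second kind with one parity. Then $\|a\|_2^2=\langle a,B^\top\xi\rangle=\sum_i\langle b_i,A_\xi a^i\rangle$. Using (9) and $\|a\|_2\le\|\xi\|_2\le6$,
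$$\|a\|_2^4\le\sum_i\|A_\xi a^i\|^2\le\frac{\|\xi\|_2^2}{4M^2}+C\Omega^{-1/2}\|a\|_2^2\le C\varepsilon^8 .$$
Adding both parities and the terms of the first kind gives
$$\Big\|\sum_la_l\Big\|_2\le2\varepsilon\|\xi\|_2+C\varepsilon^2 . \tag{12}$$

*Energy estimate:* Shift $t_k$ to $0$. Let $\xi\in\mathcal D$ correspond to $x_u$ and $x_{\Pi u}$, and put $\tilde u=e^{t/2}(u-\Pi u)1_{t\le0}$. Then $\|\tilde u\|_2\le C$, and (2) gives
$$\|\xi(0)\|^2+\|\xi\|_2^2\le2\langle B^\top\xi,\tilde u\rangle . \tag{13}$$
The function $B^\top\xi-\sum_la_l$ has one term for each resonant pair. This term is $\nu\operatorname{Re}(e^{il\Omega t}\psi(t))$, where $\psi$ has frequencies in $[0,\Omega]$. Thus $\|\psi\|_2\le C$ and $\|\dot\psi\|_2\le C\Omega$.

On each step, $u-\Pi u$ is orthogonal to $\nu e^{il\Omega t}$. In pairing the term with $\tilde u$, we may therefore subtract from $e^{t/2}\psi$ its mean on each step. Poincaré's inequality bounds the pairing by $Ch\Omega$. All resonant pairs together contribute at most $Ch\Omega\varepsilon^{-2}\le C\varepsilon^2$.

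With (12), the right side of (13) is at most $C\varepsilon\|\xi\|_2+C\varepsilon^2$. Hence $\|\xi(0)\|\le C\varepsilon$. ∎

### E. The Continuous-Time Model

The residual of a ROM is $b(z,u):=\|f(\Phi(z))+Bu-\partial\Phi(z)R(z,u)\|$. By (2), the error $\|x_u-\Phi(z)\|$ is at most the solution of
$$\dot\rho=-\lambda\rho+b(z,u),\qquad\rho(0)=\|\Phi(z_0)\| . \tag{14}$$
This is a one-radius analogue of the comparison system in [3].

**Theorem 6 (Order bound).** Let Assumption 1 hold and let $0<\varepsilon\le1/2$.

(a) There is a ROM of accuracy $\varepsilon$, with $R$ affine in $u$, of order
$$r\le C\varepsilon^{-2}\log^8(1/\varepsilon).$$

(b) Let $L$ be a Lipschitz constant of $f$ on $\{\|x\|\le3X\}$. There is a ROM of order
$$r\le C\Big(m+\varepsilon^{-2}\log^{10}\frac{L}{\lambda\varepsilon}\Big)$$
for which the solution of (14) satisfies $\rho(t)\le\varepsilon X$ for all inputs and times.

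*Proof.* (a) Take the least $J$ with $h\le\varepsilon^{28}$ and apply Lemmas 4 and 5. We realize (7) by a clocked differential equation, in the manner of [17]. Its state consists of:

- a harmonic oscillator of period $1$, which supplies $t$ modulo $1$;
- $J+1$ registers in $\mathbb R^s$, one for each level;
- two accumulators in $\mathbb R^{\dim\mathcal V}$.

The order is at most $C\varepsilon^{-2}J^8$. Functions of the clock phase are extended to the clock plane with a radial cutoff.

*Dynamics:* Let the columns of $\Psi$ form an orthonormal basis of $\mathcal V$. Let $0\le\chi\le1$ be a smooth cutoff supported in $(0,h)$. During $I_k$, accumulator $k\bmod2$ obeys
$$\dot\alpha=(\chi\Psi^\top)(t-t_{k-1})\,u(t).$$
Let $\alpha_k$ be its value at $t_k$, projected onto the ball of radius $\sqrt h$. The functions $v_k:=\Psi\alpha_k$ form an admissible input $v$.

In the first half of $I_{k+1}$, register $j(k)$ obeys
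$$\dot q=\mu(t)\big[G_k\big(\hat x_{k^-},S(\hat x_{k-1},v_k)\big)-q\big],$$
and its final value is $q_k$. In the second half, accumulator $k\bmod 2$ is erased by $\dot\alpha=-\mu(t)\alpha$. In each half, $\mu\ge0$ is a smooth bump with integral $\bar\mu$. All other registers and accumulators are held constant.

The target in brackets is a Lipschitz function of the ROM state and is constant during the write. Indeed, $j(k-1)\ne j(k)$. If $j(k)<J$, all indices in $(k^-,k]$ have level below $j(k^-)$, so $q_{k^-}$ is still stored. Thus $R$ is locally Lipschitz and affine in $u$, and its trajectories are uniformly bounded.

Each write or erasure contracts toward its target by $e^{-\bar\mu}$. For $\bar\mu$ large and $\|1-\chi\|_{L^2(0,h)}$ small, (7) holds and $\|v_k-\Pi u\|_{L^2(I_k)}\le h^{3/2}$, uniformly in $k$ and $\|u\|\le1$. Lemmas 4 and 5 and (5) then give $\|\hat x_k-x_u(t_k)\|\le C\varepsilon$.

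*Lifting:* Put $\bar x_k(t)=\varphi_{t-t_k}(\hat x_k)$. On $I_{k+1}$, output
$$(1-\vartheta(t))\,\bar x_{k-1}(t)+\vartheta(t)\,\bar x_k(t), \tag{15}$$
where $\vartheta$ increases smoothly from $0$ to $1$ inside the second half of the step. A register is constant whenever it enters (15) with nonzero weight. By (5), the output is within $C\varepsilon+2h$ of $x_u(t)$. It is a continuous function of the ROM state, so a smooth $\Phi$ approximates it within $\varepsilon$ on the bounded set of reachable ROM states.

To initialize, start at time $h/2$ with $q_0$ in register $J$ and all other registers and accumulators zero. Apply $u=0$ until time $1$, and call the resulting state $z_0$. The FOM rests at the origin meanwhile. Replacing $\varepsilon$ by $\varepsilon/C$ proves (a).

(b) After rescaling, $L\ge1$. Put $\sigma=\varepsilon/L$ and take the least $J$ with $h\le c\sigma^2$. Add the filter $\sigma\dot{\bar u}=u-\bar u$, started at zero, so that $\|\bar u\|\le1$ and $\|\dot{\bar u}\|\le2/\sigma$. Drive the dynamics above by $\bar u$, with $\mathcal V$ the space of constant functions. Lemma 5 is not needed. In (15), use
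$$\bar x_k(t)=\hat x_k+(t-t_k)\big(f(\hat x_k)+B\bar u(t)\big),$$
and let $\Phi$ be (15) plus $\sigma B\bar u$. For small $c$, all these points have norm at most $3$.

For $t\in I_{k+1}$, the Euler estimate reads
$$\big\|S(\hat x_{k-1},v_k)-\hat x_{k-1}-h\big(f(\hat x_{k-1})+B\bar u(t)\big)\big\|\le Ch^2(L^2+1/\sigma).$$
Consequently, for $i\in\{k-1,k\}$,
$$\|\bar x_k-\bar x_{k-1}\|\le2\Delta_k+Ch^2(L^2+1/\sigma),\qquad\|\Phi-\hat x_i\|\le\Delta_k+CLh+\sigma .$$
Differentiating $\Phi$ along the ROM gives
$$b\le L\max_i\|\Phi-\hat x_i\|+Ch/\sigma+\dot\vartheta\,\|\bar x_k-\bar x_{k-1}\| .$$
Hence $\int_{I_{k+1}}b\le3\Delta_k+Ch\varepsilon$. By Lemma 4, the integral of $b$ over any unit interval is at most $CJ\varepsilon$. Also $\|\Phi(z_0)\|\le C\varepsilon$, so $\rho\le CJ\varepsilon$.

To make $\Phi$ smooth, replace $\mathrm{Dec}_k$ and $f\circ\mathrm{Dec}_k$ in the output by smooth uniform approximations. Their derivatives do not enter $b$, because registers are constant while they are read. The order is at most $C(m+\varepsilon^{-2}J^8)$ with $J\le C\log(L/\varepsilon)$. Replacing $\varepsilon$ by $\varepsilon/(C\log(L/\varepsilon))$ proves (b). ∎

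**Remark 7 (Scope).** The maps $R$ and $\Phi$ are functions of the reduced state and input alone. They are defined through the FOM flow and exponentially large nets, and we give no efficient way to evaluate them. The ROM also differs from that of [3] in that its state is driven by the input and is not re-centered on a measured projection of $x$.

## IV. Predictive Control with Near-Minimal Order

Suppose that $\|x(0)\|\le\sigma_0$, and put $\rho_0:=\max\{\sigma_0,\bar d/\lambda\}$. By (2), $\|x(t)-x_u(t)\|\le\rho_0$ for every input and disturbance. Let the input set $\mathcal U$ contain $0$ and lie in the unit ball. Fix an update period $T_s$, a horizon $T\ge T_s$, and a continuous stage cost $\ell(x,u)$ that is $L_\ell$-Lipschitz in $x$.

The controller runs the ROM of Theorem 6(a) with the applied input. At each update time $t$, starting from the current $z(t)$, it considers
$$\begin{aligned}\inf_u\ &\int_t^{t+T}\ell(\Phi(z),u)\,ds\\ \text{s.t. }&\dot z=R(z,u),\quad u\in\mathcal U,\quad u=0\text{ after }t+T,\\&\Phi(z(s))\in\mathcal S_{\rho_0+\varepsilon X}\quad\text{for all }s\ge t .\end{aligned} \tag{16}$$
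It applies a feasible plan until the next update. The constraints beyond $t+T$ define a fixed terminal set in $\mathbb R^r$. The *full-order counterpart* of (16) uses the nominal FOM trajectory from $x_u(t)$ in place of $\Phi(z)$, with margin $\rho_0+2\varepsilon X$.

**Theorem 8 (Closed-loop guarantees).** Let Assumption 1 hold and let (16) be feasible at $t=0$. Then (16) is feasible at every update, and $x(t)\in\mathcal S$ for all $t\ge0$ and all disturbances. Every plan feasible for the full-order counterpart is feasible for (16). The value of (16) exceeds the full-order value by at most $L_\ell T\varepsilon X$.

*Proof.* The remainder of the previous plan is feasible at the next update. By (4), $\|x-\Phi(z)\|\le\rho_0+\varepsilon X$, which gives $x\in\mathcal S$. For the last two claims, apply (4) to the past input followed by the plan. The two predictions differ by at most $\varepsilon X$ at all times. ∎

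The analysis in [3] allows the measured part of the error to grow. The order bound extends to state estimation in that situation, provided the measurement is continuous in time.

**Corollary 9 (Transverse contraction).** Replace Assumption 1 by the following conditions. The set $\mathcal S$ is compact and contains $0$, the map $f$ is locally Lipschitz with $f(0)=0$, and for all $x,x'\in\mathcal S$,
$$\langle f(x)-f(x'),x-x'\rangle\le-\lambda\|x-x'\|^2+\kappa\|P(x-x')\|^2 , \tag{17}$$
with $\lambda>0$ and $\kappa\ge0$. Suppose that $y=Px$ is measured continuously, and let $\bar y>0$ bound $\|Px\|$ on $\mathcal S$. Put $X'=2\sqrt2\,\|[B,\ \kappa\bar yP^\top]\|_F/\lambda$.

For $0<\varepsilon\le1/2$, there is a ROM driven by $(u,y)$, of order at most $C\varepsilon^{-2}\log^8(1/\varepsilon)$, such that
$$\|x(t)-\Phi(z(t))\|\le\varepsilon X'+\max\{\sigma_0,2\bar d/\lambda\}$$
as long as $x$ has remained in $\mathcal S$. Any sampled state feedback that keeps $x$ in $\mathcal S$ under all measurement errors of this size remains safe when supplied with $\Phi(z)$.

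*Proof.* Let $L\ge\lambda$ be a Lipschitz constant of $f_\kappa(x):=f(x)-\kappa P^\top Px$ on $\mathcal S$, and put $\eta=\lambda/L^2$. By (17), $\mathrm{id}+\eta f_\kappa$ is $(1-\eta\lambda/2)$-Lipschitz on $\mathcal S$. Its Kirszbraun extension gives an extension of $f_\kappa$ that satisfies Assumption 1 with rate $\lambda/2$.

Inside $\mathcal S$, the plant obeys $\dot x=f_\kappa(x)+Bu+\kappa P^\top y+d$. Apply Theorem 6(a) with the input $(u,y/\bar y)/\sqrt2$. The last claim follows by induction over the sampling intervals. ∎

To relate (17) to the rates of [3], let $\mathcal S$ be convex, let $f$ be $C^1$, and let $P$ have orthonormal rows. Split $\partial f$ along $\operatorname{range}P^\top$ and $\ker P$. Suppose that on $\mathcal S$ the diagonal blocks have logarithmic norms at most $\mu_\parallel$ and $\mu_\perp<0$. Let $\gamma$ be the sum of the norm bounds of the two off-diagonal blocks. Young's inequality gives (17) with
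$$\lambda=|\mu_\perp|/2,\qquad\kappa=\max\{0,\ \mu_\parallel+\lambda+\gamma^2/(4\lambda)\}.$$
The matrix of these four rates need not be Hurwitz.

## V. Worst-Case Examples

### A. Oscillator Bank

Deciding safety might be easier than reconstructing the state. In the worst case it is not. A *monitor* of order $r$ consists of dynamics as in (3) and a set $\mathcal A\subset\mathbb R^r$. It accepts $u$ on $[0,t]$ if $z$ stays in $\mathcal A$ on that interval. It is *sound* if acceptance implies $x_u\in\mathcal S$ on $[0,t]$. It has *margin* $\rho$ if $x_u\in\mathcal S_\rho$ on $[0,t]$ implies acceptance. This covers a ROM with tightened constraints and propagated error radii, which count as states.

**Theorem 10.** For each $n\ge1$, there are a linear single-input system satisfying Assumption 1 with $X=1$ and a ball $\mathcal S$ such that no sound monitor of order at most $n$ has margin $1/(110\sqrt n)$. In particular, for $\varepsilon\le1/220$, accuracy $\varepsilon$ can require order $r\ge(220\varepsilon)^{-2}$.

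*Proof.* Let $N=8n+1$ and $\tau=1/10$, and consider
$$\dot x_l=(-1+2\pi il/\tau)x_l+N^{-1/2}u,\qquad|l|\le4n,\quad x_{-l}=\overline{x_l}. \tag{18}$$
Let $a,a'$ be real functions on $[0,1)$, bounded by $1$ and constant on each of $2n$ equal cells. The input $(a,a')$ is $e^{-t}a(t/\tau)$ on $[0,\tau)$ and $e^{-t}a'(t/\tau-1)$ on $[\tau,2\tau)$. Solving (18) gives
$$\|x(t)\|=e^{-t}\tau N^{-1/2}\|Fa_t\|_2 . \tag{19}$$
Here $F$ keeps the Fourier modes $|l|\le4n$. The profile $a_t$ is $a1_{[0,t/\tau)}$ for $t\le\tau$ and $a+a'1_{[0,t/\tau-1)}$ afterward.

The Fourier coefficients of a step function on these cells equal, in modulus, its normalized discrete Fourier coefficients times $|\sin(\pi l/2n)|/|\pi l/2n|$. The modes $|l|>4n$ thus carry at most a fraction $2\pi^{-2}\sum_{j\ge2}j^{-2}<0.19$ of its energy. Hence $\|Fa\|_2\ge0.9\|a\|_2$.

For $\theta$ on the unit sphere of $\mathbb R^{n+1}$, evaluate the polynomial with coefficients $\theta$ at $1,\dots,2n$. At least $n$ values are nonzero. By compactness, multiplying by one large constant and clipping to $[-1,1]$ makes at least $n$ values equal to $\pm1$, for every $\theta$. Scale the resulting step function down to norm $2^{-1/2}$. This defines a continuous odd map $\theta\mapsto a$.

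The monitor state $z(\tau)$ depends continuously on $\theta$. By the Borsuk–Ulam theorem, used as in [18], it is the same for some pair $a$ and $-a$.

Put $\varrho=\tau(2N)^{-1/2}$ and $\mathcal S=\{\|x\|\le1.4\varrho\}$. Note that $0.4\varrho\ge1/(110\sqrt n)$. By (19), $\|x\|\le\varrho$ along the input $(-a,a)$ and along the first half of $(a,a)$. A monitor with the stated margin accepts both. Since its states agree at time $\tau$, it accepts all of $(a,a)$. That input gives $\|x(2\tau)\|\ge1.8e^{-0.2}\varrho>1.4\varrho$, contradicting soundness.

A ROM of accuracy $\varepsilon$ gives a sound monitor of margin $2\varepsilon$, with $\mathcal A=\Phi^{-1}(\mathcal S_\varepsilon)$. Taking $n=\lfloor(220\varepsilon)^{-2}\rfloor$ proves the last claim. ∎

### B. Oscillator Bank with Detectors

By Lemma 2 and (F2), all states $x_u(t)$ lie within $\varepsilon X$ of a subspace of dimension at most $\exp(C\varepsilon^{-2})$. For subspaces, this bound is sharp up to the constant.

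**Theorem 11.** For every sufficiently small $\varepsilon$, there is a single-input system satisfying Assumption 1 such that every subspace within $\varepsilon X$ of all states $x_u(t)$ has dimension at least $\exp(c\varepsilon^{-2})$. For this system, every ROM of accuracy $\varepsilon$ with a polynomial lifting of degree $k\ge1$ satisfies $r+1\ge\exp(c\varepsilon^{-2}/k)$.

*Proof.* Let $A$ be the system matrix of (18). By the Gilbert–Varshamov bound, there are at least $e^{cn}$ sign patterns $a\in\{\pm1\}^{2n}$ that differ pairwise in at least $n/2$ cells. Let $x^a$ be the state produced by $a$ at time $\tau$. By (19), these states are $\varrho$-separated and have norms in $[\varrho,\sqrt2\varrho]$.

Consider the arcs $O_a=\{e^{tA}x^a:0\le t\le1\}$. At equal times, their points are more than $\varrho/3$ from each other and from the origin. Their speed is at most $Cn\varrho$, so a common grid of $Cn$ times approximates them within $\varrho/40$.

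If $\operatorname{dist}(O_a,O_{a'})<\varrho/10$, then $\|e^{tA}x^a-e^{t'A}x^{a'}\|<\varrho/6$ for some grid times $t,t'$. For given $a,t,t'$, at most one $a'$ satisfies this. Greedy selection therefore gives a family $\mathcal K$ of at least $e^{cn}/(Cn^2)$ patterns whose arcs are $\varrho/10$-separated.

Put $\gamma=\varrho/20$ and append the states
$$\dot p_a=-p_a+\big(\gamma-\operatorname{dist}(x,O_a)\big)_+,\qquad a\in\mathcal K .$$
At most one forcing term is nonzero at any $x$, and all vanish at the origin. Together they form a $1$-Lipschitz map of $x$. The combined system thus satisfies Assumption 1 with $\lambda=1/2$ and $X=2$.

Apply the pattern $a$ on $[0,\tau)$ and then the zero input. Since $\|p(\tau)\|\le\tau\gamma$,
$$\|p(\tau+1)-(1-e^{-1})\gamma\,\mathbf e_a\|\le0.04\gamma ,$$
where $\mathbf e_a$ is the coordinate vector of $a$. For any subspace of $\mathbb R^{\mathcal K}$ of dimension at most $|\mathcal K|/2$, the mean squared distance of the $\mathbf e_a$ to it is at least $1/2$. Projecting onto the $p$ coordinates, we see that every subspace of the state space of that dimension misses some reachable state by at least $0.4\gamma\ge c/\sqrt n$. Choosing $n=\lfloor c'\varepsilon^{-2}\rfloor$ with $c'$ small proves the first claim.

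As observed in [19], the image of a polynomial lifting lies in the span of its coefficient vectors. There are at most $(r+1)^k$ of these, which proves the second claim. ∎

## VI. Conclusion

For systems with additive bounded inputs that contract in a constant Euclidean metric, the worst-case order needed for relative accuracy $\varepsilon$ is $\varepsilon^{-2}$ up to logarithmic factors. The same holds for input-driven safety monitoring with relative margin $\varepsilon$. Dimension and stiffness do not affect this order, and linear or fixed-degree polynomial liftings cannot attain it in general.

It remains open whether the logarithms are necessary and whether a comparable bound holds for state-dependent input matrices. We have also not shown that the re-centered two-radius certificate of [3] attains the bound. For applications, the main question is which additional structure makes a ROM of this order cheap to construct and evaluate.
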